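# The worst-case bias of splitting Hamiltonian Monte Carlo with random batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random batch splitting Hamiltonian Monte Carlo method of Li, Liu and Peng writes the potential as $U_1+U_2$, proposes by leapfrog steps with mini-batch gradients of $U_1$, and uses only the stiff part $U_2$ in the Metropolis test. Its known error bounds concern the Hamiltonian: $\mathcal O(\sqrt{\Delta t})$ strongly and $\mathcal O(\Delta t)$ weakly. We determine how far they extend to the invariant measure, uniformly in $U_2$.

Suppose that all coordinates move together, that $U_2$ is infinite outside a set of bounded diameter, and that the batch potentials have bounded gradients and $\alpha$-Hölder Hessians of norm at most $\Lambda$. If the trajectory length satisfies $T\sqrt\Lambda<\pi$, the total variation bias is $\mathcal O(\Delta t^{(1+\alpha)/2})$, with a constant independent of $U_2$ and hence of the mixing time. When the bounds defining this class are large enough, the order is optimal for every $\alpha\in[0,1]$ in dimension $d\ge2$, and the worst-case bias does not tend to zero if $T\sqrt\Lambda\ge\pi$. Uniform convergence also fails without the diameter bound, or when one particle is moved at a time.

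## 1 Introduction

Many Markov chain Monte Carlo (MCMC) methods accept a systematic error in exchange for cheap iterations. Examples are stochastic gradient samplers [2, 21] and random batch Monte Carlo [10]. Li, Liu and Peng [9] combined this idea with Hamiltonian Monte Carlo (HMC) [5, 14] to sample from
$$\mu(dx)\propto e^{-U_1(x)-U_2(x)}\,dx. \tag{1.1}$$
Here $U_1$ is a nonstiff sum of many terms, while $U_2$ is cheap to evaluate but may contain singularities, hard cores or high barriers. Their method, RB-SHMC, follows the Hamiltonian dynamics of $U_1$ for a time $T$ with a fresh mini-batch at each step. It then accepts or rejects using $U_2$ alone, so the error of the proposal is never corrected.

Theorem 3.1 of [9] bounds the error that the batches cause in the Hamiltonian. It is $\mathcal O(\sqrt{\Delta t})$ in mean square norm and $\mathcal O(\Delta t)$ in the weak sense, provided the gradients and the Hessians of the subsampled terms are bounded. These estimates serve there as a guide to the error of the invariant measure $\tilde\mu$, which is not itself estimated. They do not involve $U_2$. Since the purpose of the splitting is to let $U_2$ be badly behaved, it is natural to ask for a bound on $\tilde\mu-\mu$ that does not involve $U_2$ either.

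We study this question for batch potentials with bounded gradients and $\alpha$-Hölder Hessians of norm at most $\Lambda$. In (a)–(c), all coordinates move together and the support of $\mu$ has bounded diameter. In (b) and (c), the bounds defining the class are taken large enough.

(a) If $T\sqrt\Lambda<\pi$, then $\|\tilde\mu-\mu\|_{TV}\le C\Delta t^{(1+\alpha)/2}$ for every $U_2$, however slowly the chain mixes.

(b) For $d\ge2$ this order cannot be improved. In particular, when the Hessians are only bounded, as in [9], the worst-case bias has order $1/2$ although the weak energy error has order $1$. The loss comes from a correlation between the energy error and the Jacobian of the proposal.

(c) If $T\sqrt\Lambda\ge\pi$, the worst-case bias is at least $1/2$ for every number $L\ge2$ of leapfrog steps.

(d) Uniform convergence fails without the diameter bound, even for linear batch potentials. With one-particle updates, the worst-case bias is $1$ already for two particles in a bounded interval.

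We remark that the usual perturbation bounds for Markov chains multiply a one-step error by a mixing time [13, 16, 17]. They cannot give (a), because the mixing time is unbounded as $U_2$ varies. Bias estimates for unadjusted and stochastic gradient HMC [1, 3, 7, 23] concern chains without a stiff rejection step, and the estimate in [10] concerns a single proposal. The closest results that need no mixing time are O'Cinneide's entrywise bound [15] and its refinement by Thiede, Van Koten and Weare [20]. Both are for finite chains, and the first grows with the number of states. Our Lemma 3.3 holds on a general state space, by using the form of the Metropolis rule.

Several ingredients of the proofs are borrowed. Comparing a trajectory with its reversal is the argument of Crooks [4], and reversed batch sequences are used in [22] to build an exact sampler. The determinant formula in Lemma 3.1 is a discrete Gelfand–Yaglom formula [8]. The invertibility of short leapfrog trajectories is studied in [6], and half-period resonance is a familiar feature of HMC [14]. Ordering states by importance weight goes back to the analysis of the independence sampler [11].

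Section 2 recalls the method. Section 3 states the results and proves the upper bound, using a lemma proved in Appendix A. Section 4 constructs the examples that give the lower bounds.

## 2 The random batch splitting method

We take the mass and the inverse temperature to be $1$, which can be arranged by rescaling. Write $h=\Delta t$, $T=Lh$ and $t_\ell=\ell h$. As in [9], let
$$U_1=V_1-\frac1N\sum_{j=1}^N\psi_j,\qquad W_\xi=V_1-\frac1s\sum_{j\in\xi}\psi_j,$$
where the batch $\xi$ is a uniformly random subset of size $s$. Thus $\mathbb EW_\xi=U_1$. The state space is $\Omega=\{U_2<\infty\}\subset\mathbb R^d$. We put $\mu_1(dx)=e^{-U_1(x)}dx$ and $H(x,p)=U_1(x)+|p|^2/2$.

**Algorithm 1** (One iteration of RB-SHMC from $x\in\Omega$)

1. Set $X_0=x$. Draw $P_0\sim\mathcal N(0,I_d)$ and independent batches $\xi_1,\dots,\xi_L$, and write $W_\ell=W_{\xi_\ell}$.
2. For $\ell=1,\dots,L$, set
$$P_{\ell-1/2}=P_{\ell-1}-\tfrac h2\nabla W_\ell(X_{\ell-1}),\quad X_\ell=X_{\ell-1}+hP_{\ell-1/2},\quad P_\ell=P_{\ell-1/2}-\tfrac h2\nabla W_\ell(X_\ell).$$
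3. Move to $X_L$ with probability $\min(1,e^{U_2(x)-U_2(X_L)})$. Otherwise stay at $x$.

The *bias* of an invariant probability measure $\tilde\mu$ of this chain is $\|\tilde\mu-\mu\|_{TV}=\sup_B|\tilde\mu(B)-\mu(B)|$.

**Remark 2.1.** Algorithm 1 moves all coordinates, as in the Bayesian application of [9]. For singular particle systems, [9] applies it to one uniformly chosen particle and freezes the others. We call this version *one-particle updates*.

## 3 Theoretical properties of the invariant measure

### 3.1 Bounds uniform in the stiff potential

Fix $\alpha\in[0,1]$ and $T,\Lambda,K>0$.

**Assumption 3.1.**

(i) Every $W_\xi$ belongs to $C^2(\mathbb R^d)$ and satisfies
$$|\nabla W_\xi|\le K,\qquad\|\nabla^2W_\xi\|\le\Lambda,\qquad\|\nabla^2W_\xi(x)-\nabla^2W_\xi(y)\|\le K|x-y|^\alpha .$$

(ii) $U_2:\mathbb R^d\to(-\infty,\infty]$ is measurable, $0<\int e^{-U_2}dx<\infty$, and $\Omega$ has diameter at most $K$.

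For $\alpha=0$ and $K\ge2\Lambda$, the Hölder condition is automatic. Let $\mathcal E(h)$ be the supremum of the bias over all $N$ and $s$, all potentials satisfying Assumption 3.1, and all invariant probability measures of Algorithm 1.

**Theorem 3.1.** *Let $\Lambda T^2<\pi^2$. There are $C,h_0>0$, depending only on $d,T,\Lambda,K$, such that the following holds. Under Assumption 3.1, if $h\le h_0$, then Algorithm 1 has a unique invariant probability measure $\tilde\mu$, and*
$$\|\tilde\mu-\mu\|_{TV}\le Ch^{(1+\alpha)/2}.$$

**Theorem 3.2.** *There is $K_0=K_0(d,T)$ such that the following holds for $K\ge K_0$.*

*(a) If $d\ge2$ or $\alpha=1$, there is $c>0$ such that $\mathcal E(h)\ge ch^{(1+\alpha)/2}$ for all sufficiently small $h=T/L$.*

*(b) If $\Lambda T^2\ge\pi^2$, then $\mathcal E(h)\ge1/2$ for every $L\ge2$.*

**Theorem 3.3.** *Consider the two equally likely batch potentials $0$ and $2x$ on $\mathbb R$. Fix any $T>0$ and $L\ge1$.*

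*(a) If the diameter bound in Assumption 3.1(ii) is dropped, the supremum of the bias over $U_2$ is at least $\tanh(T^2/8)$.*

*(b) Let two particles each feel these batch potentials, and use one-particle updates. The supremum of the bias over $U_2(x_1,x_2)$ with $\Omega\subset[-1,2]^2$ is $1$.*

**Remark 3.1.** These are worst-case statements. The examples depend on $h$ and their chains mix slowly, so they do not rule out faster convergence for a fixed target. The potential in Theorem 3.3(b) is not a short-range pair interaction. We do not track how $C$ depends on $d,T,\Lambda,K$, and we do not determine the optimal order when $d=1$ and $\alpha<1$.

### 3.2 Error estimates of the proposal density

Define a matrix $\mathsf D$ on $(\mathbb R^d)^{L-1}$ by $(\mathsf Dz)_\ell=h^{-2}(2z_\ell-z_{\ell-1}-z_{\ell+1})$, with $z_0=z_L=0$. Its least eigenvalue is
$$\lambda_L=4h^{-2}\sin^2\frac{\pi}{2L}\in\Big[\frac4{T^2},\frac{\pi^2}{T^2}\Big),$$
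and $\lambda_L\to\pi^2/T^2$ as $L\to\infty$. The blocks of its inverse are
$$(\mathsf D^{-1})_{\ell n}=hG_{\ell n}I_d,\qquad G_{\ell n}=\frac{t_{\ell\wedge n}(T-t_{\ell\vee n})}{T}\le\frac T4 .$$

We call a leapfrog trajectory with $X_0=x$ and $X_L=y$ *pinned*. Put $z_\ell=X_\ell-x-\frac\ell L(y-x)$ and $\bar W_\ell=(W_\ell+W_{\ell+1})/2$. Eliminating the momenta shows that pinned trajectories correspond to solutions of
$$(\mathsf Dz)_\ell=\nabla\bar W_\ell(X_\ell),\qquad1\le\ell<L. \tag{3.1}$$
Let $\mathsf B$ be the block diagonal matrix with blocks $B_\ell=\nabla^2\bar W_\ell(X_\ell)$.

**Lemma 3.1.** *Fix the batches. Suppose that $\mathsf D-\mathsf B\succeq\mathsf M$ for all $X_1,\dots,X_{L-1}$, with a fixed positive definite matrix $\mathsf M$. Then there is exactly one pinned trajectory for each $(x,y)$, and it depends continuously on $(x,y)$. Given the batches, the proposal from $x$ has density*
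$$(2\pi T^2)^{-d/2}Je^{-|P_0|^2/2},\qquad J=J(\mathsf B)=\frac{\det\mathsf D}{\det(\mathsf D-\mathsf B)},$$
*at $y$, where $P_0$ and $\mathsf B$ are those of the pinned trajectory.*

*Proof.* Equation (3.1) describes the critical points of the strongly convex function $\frac12z\cdot\mathsf Dz-\sum_\ell\bar W_\ell(X_\ell)$. It therefore has a unique solution, which is $C^1$ in $(x,y)$ by the implicit function theorem. Hence $P_0\mapsto X_L$ is a diffeomorphism.

The matrices $\Xi_\ell=h^{-1}\partial X_\ell/\partial P_0$ satisfy
$$\Xi_0=0,\qquad\Xi_1=I,\qquad\Xi_{\ell+1}=(2I-h^2B_\ell)\Xi_\ell-\Xi_{\ell-1}.$$
Block Gaussian elimination of the positive definite matrix $h^2(\mathsf D-\mathsf B)$ thus has pivots $\Xi_{\ell+1}\Xi_\ell^{-1}$, so its determinant is $\det\Xi_L$. For $\mathsf B=0$ this equals $L^d$. Consequently $\det(\partial X_L/\partial P_0)=T^d/J$, and a change of variables gives the density. ∎

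Suppose that Lemma 3.1 applies to every batch sequence, and let $q(x,y)$ be the proposal density. Reversing the batch sequence preserves its law. The reversed trajectory is pinned at $(y,x)$, has initial momentum $-P_L$, and has the same $J$. Therefore
$$q(x,y)=\frac{\mathbb E[Je^{-|P_0|^2/2}]}{(2\pi T^2)^{d/2}},\qquad q(y,x)=\frac{\mathbb E[Je^{-|P_L|^2/2}]}{(2\pi T^2)^{d/2}}. \tag{3.2}$$
Both formulas use the trajectory pinned at $(x,y)$, and both expectations are over the independent batches only.

**Lemma 3.2.** *Suppose that Assumption 3.1(i) holds and $\Lambda T^2<\pi^2$. For small $h$ and $|x-y|\le K$,*
$$C^{-1}\le q(x,y)\le C,\qquad\big|q(x,y)-e^{U_1(x)-U_1(y)}q(y,x)\big|\le Ch^{(1+\alpha)/2}.$$
*The constant $C$ and the threshold for $h$ depend only on $d,T,\Lambda,K$.*

*Proof.* Choose $\theta<1$ such that $\Lambda\le\theta\lambda_L$ for all small $h$. Every symmetric block diagonal $\mathsf B$ with blocks of norm at most $\Lambda$ then satisfies $\mathsf D-\mathsf B\succeq(1-\theta)\mathsf D$. In particular, Lemma 3.1 applies.

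The positive definite matrix $(\mathsf D-\mathsf B)^{-1}\preceq(1-\theta)^{-1}\mathsf D^{-1}$ has diagonal blocks of norm at most $Ch$. Hence all its blocks obey
$$\|((\mathsf D-\mathsf B)^{-1})_{\ell n}\|\le Ch. \tag{3.3}$$
Differentiating $\log\det$ along the segment between two such matrices gives
$$|\log J(\mathsf B)-\log J(\mathsf B')|\le Ch\sum_\ell\|B_\ell-B'_\ell\|. \tag{3.4}$$
Taking $\mathsf B'=0$ shows that $C^{-1}\le J\le C$.

The momenta $P_{\ell-1/2}$ have average $(y-x)/T$, and any two momenta differ by at most $KT$. So all momenta are bounded, and (3.2) gives the first assertion. The energy error $\Delta H=H(y,P_L)-H(x,P_0)$ is bounded as well.

**Step 1** — Changing one batch.

Replace $\xi_n$ by another batch, and mark the new pinned trajectory with primes. Subtracting the two equations (3.1) gives
$$(\mathsf D-\hat{\mathsf B})(z-z')=g,\qquad g_\ell=(\nabla\bar W_\ell-\nabla\bar W'_\ell)(X'_\ell),$$
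where $\hat B_\ell$ is the average of $\nabla^2\bar W_\ell$ over the segment $[X'_\ell,X_\ell]$. Only $g_{n-1}$ and $g_n$ can be nonzero, and both are bounded by $K$. By (3.3), $\max_\ell|X_\ell-X'_\ell|\le Ch$.

The differences $P_{\ell-1/2}-P'_{\ell-1/2}$ sum to zero. Their successive increments have total length at most $h\sum_\ell(\Lambda|X_\ell-X'_\ell|+|g_\ell|)\le Ch$. Thus every momentum, including $P_0$ and $P_L$, also changes by at most $Ch$.

The Efron–Stein inequality [18] states that $\operatorname{Var}F\le\frac12\sum_n\mathbb E|F-F^{(n)}|^2$, where $F$ is a function of independent variables and $F^{(n)}$ has the $n$th one resampled. Since $Lh^2=Th$, it yields
$$\operatorname{Var}X_\ell+\operatorname{Var}P_0+\operatorname{Var}\Delta H\le Ch. \tag{3.5}$$

**Step 2** — Fluctuations of the Jacobian.

Let $\bar J$ be defined like $J$, with the Hessians evaluated at the deterministic points $\mathbb EX_\ell$. By (3.4), changing one batch changes $\log\bar J$ by at most $Ch$. So $\operatorname{Var}\log\bar J\le Ch$. By (3.4), (3.5) and the Hölder condition,
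$$\|\log J-\log\bar J\|_{L^2}\le Ch\sum_\ell\big\||X_\ell-\mathbb EX_\ell|^\alpha\big\|_{L^2}\le Ch^{\alpha/2}.$$
Since $\log J$ and $P_0$ are bounded, the variable $Y=Je^{-|P_0|^2/2}$ satisfies $\operatorname{Var}Y\le Ch^\alpha$.

**Step 3** — The mean energy error.

The change of $H$ in step $\ell$ is exactly
$$\begin{aligned}&U_1(X_\ell)-U_1(X_{\ell-1})-\tfrac12(X_\ell-X_{\ell-1})\cdot\big(\nabla W_\ell(X_\ell)+\nabla W_\ell(X_{\ell-1})\big)\\&\quad+\tfrac{h^2}8\big(|\nabla W_\ell(X_\ell)|^2-|\nabla W_\ell(X_{\ell-1})|^2\big).\end{aligned} \tag{3.6}$$
This equals $hP_{\ell-1/2}\cdot(\nabla U_1-\nabla W_\ell)(X_{\ell-1})+\mathcal O(h^2)$.

In the leading term, replace $X_{\ell-1}$ and $P_{\ell-1/2}$ by their values on the pinned trajectory in which $\xi_\ell$ is resampled. By Step 1 this costs $\mathcal O(h^2)$. The new values are independent of $\xi_\ell$, so the resulting term has mean zero. Summing over $\ell$ and using (3.5), we obtain
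$$|\mathbb E\Delta H|+\mathbb E|\Delta H|^2\le Ch. \tag{3.7}$$

Finally, (3.2) and (3.7) give
$$(2\pi T^2)^{d/2}\big[q(x,y)-e^{U_1(x)-U_1(y)}q(y,x)\big]=\mathbb E\big[Y(1-e^{-\Delta H})\big]=\operatorname{Cov}(Y,\Delta H)+\mathcal O(h).$$
By Step 2 and (3.5), the covariance is at most $Ch^{\alpha/2}h^{1/2}$ in absolute value. ∎

### 3.3 From the proposal to the invariant measure

The next lemma removes the dependence on $U_2$. Its proof is in Appendix A.

**Lemma 3.3.** *Let $\mu_1$ be a finite measure on $\Omega$, and let $\mu=w\mu_1$ be a probability measure with $0<w<\infty$. Consider a chain that proposes points of $\Omega$ with density $k(x,y)$ relative to $\mu_1$, accepts them with probability $\min(1,w(y)/w(x))$, and otherwise stays in place. Suppose that, for some $\kappa>0$ and all $x,y\in\Omega$,*
$$\kappa\le k(x,y)\le R\kappa,\qquad|k(x,y)-k(y,x)|\le\delta\kappa,$$
*where $128R\delta\le1$. Then the chain has a unique invariant probability measure $\tilde\mu$, and $\|\tilde\mu-\mu\|_{TV}\le165R\delta$.*

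*Proof of Theorem 3.1.* Add a constant to $U_1$ so that it vanishes at a point of $\Omega$. Then $|U_1|\le K^2$ on $\Omega$. Take $w\propto e^{-U_2}$ and $k(x,y)=q(x,y)e^{U_1(y)}$. By Lemma 3.2, for small $h$ the hypotheses of Lemma 3.3 hold with $R\le C$ and $\delta\le Ch^{(1+\alpha)/2}$. ∎

**Remark 3.2.** Without subsampling, $W_\ell=U_1$. The first line of (3.6) is then a trapezoidal rule error, so $|\Delta H|\le Ch^{1+\alpha}$. Under the hypotheses of Theorem 3.1, the same proof bounds the bias by $Ch^{1+\alpha}$.

## 4 Examples

In every example, $N=2$ and $s=1$. There are two batch potentials $W_\pm$, and $\omega_\ell\in\{\pm1\}$ is the sign drawn in step $\ell$. All the $W_\pm$ satisfy the hypotheses of [9, Theorem 3.1] with bounds independent of $h$.

The stiff potential confines the chain to a few small cells. Between equal or adjacent cells, the proposal density of the moved variable is bounded below. Hence some power of the transition kernel satisfies Doeblin's condition, and an invariant probability measure exists. The following lemma bounds its bias from below.

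**Lemma 4.1.** *Let $\Omega$ be a disjoint union of bounded cells $\Omega_0,\dots,\Omega_n$ of positive measure, with no proposals between $\Omega_i$ and $\Omega_j$ when $|i-j|\ge2$. Suppose that the probability of proposing into $\Omega_{i+1}$ from any point of $\Omega_i$ is at least $f_i>0$. Suppose that the probability of proposing into $\Omega_i$ from any point of $\Omega_{i+1}$ is at most $g_i>0$. If*
$$S=\sum_{i=0}^{n-1}\log\frac{\mu_1(\Omega_i)f_i}{\mu_1(\Omega_{i+1})g_i}>0,$$
*then the supremum of the bias over potentials $U_2$ that are constant on each cell is at least $\tanh(S/4)$.*

*Proof.* Let $U_2=c_i$ on $\Omega_i$. In equilibrium there is no net flux between $\Omega_i$ and $\Omega_{i+1}$, so
$$\tilde\mu(\Omega_{i+1})\ge\tilde\mu(\Omega_i)e^{c_i-c_{i+1}}f_i/g_i.$$
Since $\mu(\Omega_i)\propto e^{-c_i}\mu_1(\Omega_i)$, multiplying these inequalities gives
$$\frac{\tilde\mu(\Omega_n)}{\mu(\Omega_n)}\ge e^S\,\frac{\tilde\mu(\Omega_0)}{\mu(\Omega_0)}.$$
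Choose $c_0,c_n$ so that $\mu(\Omega_n)=e^{-S/2}\mu(\Omega_0)$, and let the other $c_i$ tend to infinity. Then $\tilde\mu(\Omega_0)\le(1+e^{S/2})^{-1}$, whereas $\mu(\Omega_0)\to(1+e^{-S/2})^{-1}$. The difference of these two numbers is $\tanh(S/4)$. ∎

When $q$ is continuous and positive, define
$$A(x,y)=\log\frac{e^{-U_1(x)}q(x,y)}{e^{-U_1(y)}q(y,x)}.$$
Applying Lemma 4.1 to two shrinking balls about $x$ and $y$, taken in the appropriate order, gives
$$\sup_{U_2}\|\tilde\mu-\mu\|_{TV}\ge\tanh\big(|A(x,y)|/4\big). \tag{4.1}$$

### 4.1 A corrugated potential

We prove Theorem 3.2(a) for $d\ge2$ and $\alpha<1$. The idea is to let a single random sign push the trajectory both forward and sideways. The forward push changes the energy, while the sideways push changes the Hessian along the trajectory, and hence $J$.

Let $h\le1$, $0<\varepsilon\le\min(1,\Lambda,T^{-2})$ and $\tau=\varepsilon h^{\alpha/2}$. Set
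$$U_1(x)=-\tau h\sin\big(x^{(2)}/\sqrt h\big),\qquad W_\pm(x)=U_1(x)\mp\big(x^{(1)}+x^{(2)}\big).$$
Then $|\nabla U_1|\le\tau\sqrt h$ and $\nabla^2W_\pm=\tau\sin(x^{(2)}/\sqrt h)\,e_2e_2^{\mathsf T}$. The $\alpha$-Hölder constant of the Hessian is at most $2\varepsilon$, so Assumption 3.1(i) holds for $K\ge3$. Lemma 3.1 applies because $\tau\le\lambda_L/4$.

Pin the trajectory at $x=0$ and $y=Te_1$, so that $U_1(x)=U_1(y)=0$. The constants below depend only on $d$ and $T$.

**Step 1** — Expansion of $J$.

Applying $\mathsf D^{-1}$ to (3.1) gives
$$z_\ell=-\sqrt h\,\zeta_\ell\,(e_1+e_2)+\mathcal O(\tau\sqrt h), \tag{4.2}$$
where
$$\zeta_\ell=\sum_{n=1}^La_{\ell n}\omega_n,\qquad a_{\ell n}=\frac{\sqrt h}2(G_{\ell,n-1}+G_{\ell n}).$$
The coefficients satisfy
$$0\le a_{\ell n}\le\frac{T\sqrt h}4,\qquad\sqrt h\sum_na_{\ell n}=\frac{t_\ell(T-t_\ell)}2=\frac T2G_{\ell\ell}. \tag{4.3}$$
The matrix $\mathsf D^{-1/2}\mathsf B\mathsf D^{-1/2}$ has operator norm at most $\tau T^2/4\le1/4$. Its trace norm is at most $\tau\operatorname{tr}\mathsf D^{-1}\le C\tau$. Hence, uniformly in the signs,
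$$J=1+\operatorname{tr}(\mathsf D^{-1}\mathsf B)+\mathcal O(\tau^2)=1-\tau h\sum_\ell G_{\ell\ell}\sin\zeta_\ell+\mathcal O(\tau^2).$$

**Step 2** — Correlation with the forward impulse.

Let $\Theta=\sqrt h\sum_n\omega_n$, which has mean $0$ and variance $T$. By independence and (4.3), for small $h$,
$$\mathbb E[\Theta\sin\zeta_\ell]=\sqrt h\sum_n\sin a_{\ell n}\prod_{n'\ne n}\cos a_{\ell n'}\ge cG_{\ell\ell}.$$
Here the products are bounded below because $\sum_na_{\ell n}^2\le T^3/16$. Since $h\sum_\ell G_{\ell\ell}^2\to T^3/30$, we obtain $\mathbb E[J\Theta]\le-c\tau+C\tau^2$. We now fix $\varepsilon$ so small that
$$\mathbb E[J\Theta]\le-c\tau/2. \tag{4.4}$$

**Step 3** — Asymmetry of the proposal.

We have $P_0=e_1+z_1/h+\mathcal O(h)$ and $z_1/h=\sum_nG_{1n}\nabla\bar W_n(X_n)$, where $G_{1n}\le h$. So $P_0-e_1$ is a sum of $L$ independent centered terms of size $\mathcal O(h)$, plus a remainder $\mathcal O(\sqrt h)$. The same holds for $P_L-e_1$. Thus
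$$\mathbb E|P_0-e_1|^2+\mathbb E|P_L-e_1|^2\le Ch.$$
Moreover, $e_1\cdot(P_L-P_0)=\sqrt h\,\Theta$ exactly. Expanding $e^{-|p|^2/2}$ about $e_1$ in (3.2) yields
$$(2\pi T^2)^{d/2}\big[q(x,y)-q(y,x)\big]=e^{-1/2}\sqrt h\,\mathbb E[J\Theta]+\mathcal O(h).$$
Since $q$ is bounded above, (4.4) gives $|A(x,y)|\ge c\varepsilon h^{(1+\alpha)/2}-Ch$. The first term dominates for small $h$, because $\alpha<1$. If also $K>T$, the two balls in (4.1) are admissible, and the claim follows. ∎

### 4.2 Linear potentials

We prove Theorem 3.2(a) for $\alpha=1$, and Theorem 3.3(a). Let $W_\pm(x)=(1\mp1)x^{(1)}$, so that $U_1(x)=x^{(1)}$. Then
$$X_L=x+TP_0+(\eta-T^2/2)e_1,\qquad\eta=\sum_{\ell=1}^L\omega_\ell\,h\,(T-t_\ell+h/2).$$
The variable $\eta$ is symmetric, and its largest value is $T^2/2$. The Gaussian factors cancel in $A$, which leaves
$$A(v):=A(x,x+ve_1)=\log\frac{\Phi(v+T^2/2)}{\Phi(v-T^2/2)},\qquad\Phi(b)=\mathbb E\exp\frac{b\eta-\eta^2/2}{T^2}.$$
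The function $\Phi$ is even, positive and real analytic, so $A$ is odd and real analytic.

As $h\to0$, we have $\mathbb E\eta^2=hT^3/3+\mathcal O(h^3)$ and $\mathbb E\eta^4=\mathcal O(h^2)$. For bounded $b$, Taylor expansion gives
$$\log\Phi(b)=\frac{\mathbb E\eta^2}{2T^2}\Big(\frac{b^2}{T^2}-1\Big)+\mathcal O(h^2).$$
Therefore $A(1)=hT/3+\mathcal O(h^2)$, and (4.1) proves Theorem 3.2(a) for $\alpha=1$.

For fixed $h$, we have $\Phi(b)\sim2^{-L}e^{b/2-T^2/8}$ as $b\to\infty$. Hence
$$\lim_{v\to\infty}A(v)=T^2/2. \tag{4.5}$$
Together with (4.1), this proves Theorem 3.3(a). ∎

### 4.3 A resonant batch sequence

We prove Theorem 3.2(b). One batch sequence will focus proposals to a point. For small cells it then dominates the transitions, although its probability is only $2^{-L}$.

Choose a smooth even function $\chi$ such that $0\le\chi''\le1$, $\chi''$ has compact support, and $\chi(u)=u^2/2$ for $|u|\le2+T\sqrt{2d}$. Set
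$$W_+(x)=\lambda_L\sum_{i=1}^d\chi(x^{(i)}),\qquad W_-(x)=4x^{(1)}.$$
Since $\lambda_L<\pi^2/T^2\le\Lambda$, Assumption 3.1(i) holds once $K$ exceeds a constant depending on $d$ and $T$. Let $\Omega_0$ and $\Omega_1$ be the balls of radius $\rho<1$ about $-e_1$ and $e_1$. As $\rho\to0$, the ratio $\mu_1(\Omega_0)/\mu_1(\Omega_1)$ tends to $e^4$.

Suppose first that all signs are $+$. Since $2-h^2\lambda_L=2\cos(\pi/L)$, the trajectory is
$$X_\ell=X_0\cos\frac{\pi\ell}L+hP_0\frac{\sin(\pi\ell/L)}{\sin(\pi/L)}$$
as long as it stays in the region where $W_+$ is quadratic. This expression has norm at most $|X_0|+T|P_0|$. It is therefore valid when $|P_0|\le\sqrt{2d}$, an event of probability at least $1/2$. On that event $X_L=-X_0$. So we may take $f_0=2^{-L-1}$ in Lemma 4.1.

For any other sign sequence, $B_\ell\preceq\lambda_LI$ for all $\ell$, and $B_n\preceq\lambda_LI/2$ for some interior index $n$ determined by the sequence. Hence
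$$\mathsf D-\mathsf B\succeq\mathsf M:=\mathsf D-\lambda_LI+\tfrac12\lambda_L\Pi_n,$$
where $\Pi_n$ is the projection onto the $n$th block. The kernel of $\mathsf D-\lambda_LI$ consists of the vectors $(u\sin(\pi\ell/L))_\ell$ with $u\in\mathbb R^d$. Their $n$th block vanishes only if $u=0$, so $\mathsf M$ is positive definite. By Lemma 3.1, the proposal for this sequence has a bounded density.

For fixed $L$ we may thus take $g_0=2^{-L}+\mathcal O(\rho^d)$. Then $S\to4-\log2$ as $\rho\to0$, and $\tanh((4-\log2)/4)>1/2$. ∎

### 4.4 One-particle updates

We prove Theorem 3.3(b). The first particle will run around a cycle on which detailed balance fails, while the second counts the turns.

Each particle has the proposal of Section 4.2, and $U_1=x_1+x_2$. There is $v\in(0,1/2)$ with $\gamma:=2A(v)-A(2v)\ne0$. Otherwise analyticity would give $A(2v)=2A(v)$ for all real $v$, contradicting (4.5). Let $y_0,\dots,y_{3n}$ run $n$ times around the three points $0,v,2v$, in the direction for which
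$$\sum_{i=0}^{3n-1}A(y_{i+1}-y_i)=n|\gamma|.$$

Choose disjoint intervals $I_0,\dots,I_{3n}$, with $I_i$ within distance $\rho$ of $y_i$. Choose also disjoint intervals $I'_0,\dots,I'_{3n-1}$ within distance $\rho$ of $0$. Give all intervals the same length, and define
$$\Omega_{2i}=I_i\times I'_i,\qquad\Omega_{2i+1}=I_{i+1}\times I'_i,\qquad0\le i<3n.$$
A move of one particle can only stay in its cell or reach an adjacent cell, so Lemma 4.1 applies.

Let $\rho\to0$. The passage from $\Omega_{2i}$ to $\Omega_{2i+1}$ contributes $A(y_{i+1}-y_i)$ to $S$ in the limit. The passage from $\Omega_{2i+1}$ to $\Omega_{2i+2}$ contributes $A(0)=0$. The supremum of the bias is therefore at least $\tanh(n|\gamma|/4)$, and $n$ is arbitrary. ∎

## Appendix A. Proof of Lemma 3.3

We first assume that $w$ is bounded above and away from zero. Doeblin's condition [12] then gives a unique invariant probability measure. The probability of a move is bounded below and $k$ is bounded. So $\tilde\mu=r\mu$ with $r$ positive and bounded, and we can choose $r$ so that, for every $x$,
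$$\int\big[r(x)k(x,y)-r(y)k(y,x)\big]\,\big(w(x)\wedge w(y)\big)\,\mu_1(dy)=0.$$

Put
$$a(x,y)=\frac{k(x,y)+k(y,x)}{2\kappa}\in[1,R],\qquad b(x,y)=\frac{k(y,x)-k(x,y)}{2\kappa},$$
so that $|b|\le\delta/2$. The equation becomes $\mathcal Lr=\sigma$, where
$$\begin{aligned}\mathcal Lv(x)&=\int a(x,y)\big(w(x)\wedge w(y)\big)\big(v(x)-v(y)\big)\,\mu_1(dy),\\ \sigma(x)&=\int b(x,y)\big(w(x)\wedge w(y)\big)\big(r(x)+r(y)\big)\,\mu_1(dy).\end{aligned}$$

We can write $\mathcal L=c(x)(I-\mathsf K)$. Here $c$ is bounded above and away from zero, and $\mathsf K$ is a Markov operator that is reversible for $c\mu_1$ and satisfies Doeblin's condition. The Neumann series therefore gives a bounded right inverse of $\mathcal L$ on bounded functions with zero $\mu_1$-integral. Also, bounded solutions of $\mathcal Lv=0$ are constant. The norm of this inverse will not enter the estimates.

**Step 1** — Decomposition by levels of $w$.

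Let $Z(u)=\int(w\wedge u)\,d\mu_1$. Set $u_0=\infty$, and for $j\ge1$ define $u_j$ by $Z(u_j)=2^{-j}$. The sets $E_j=\{w\ge u_j\}$ increase to $\Omega$, and $\nu_j=2^j(w\wedge u_j)\mu_1$ is a probability measure. We have
$$\mu(\Omega\setminus E_j)\le2^{-j},\qquad\nu_i(\Omega\setminus E_l)\le2^{i-l}\quad(l\ge i). \tag{A.1}$$

Since $w(x)\wedge w(y)=\int_0^\infty\mathbf 1_{w(x)\ge u}\mathbf 1_{w(y)\ge u}\,du$, we can write $\sigma=\sum_{j\ge1}\sigma_j$ with
$$\sigma_j(x)=\int_{u_j}^{u_{j-1}}\mathbf 1_{w(x)\ge u}\int_{\{w\ge u\}}b(x,y)\big(r(x)+r(y)\big)\,\mu_1(dy)\,du.$$
Each $\sigma_j$ vanishes outside $E_j$, and has zero $\mu_1$-integral because $b$ is antisymmetric. As $Z(u_{j-1})-Z(u_j)=2^{-j}$,
$$|\sigma_j|\le\delta\,2^{-j}\sup_{E_j}r. \tag{A.2}$$

**Step 2** — The influence of one level.

Let $\epsilon=1/(2R+2)\le1/4$ and $\vartheta=1-\epsilon$. We claim that if $v$ is bounded, $|\mathcal Lv|\le2^{-j}$, and $\mathcal Lv=0$ outside $E_j$, then
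$$O_i:=\operatorname{osc}_{E_i}v\le4\,\vartheta^{(j-i)_+}\qquad\text{for all }i\ge1. \tag{A.3}$$

Let $M_i$ and $m_i$ be the supremum and infimum of $v$ on $E_i$, and let $M=\sup_\Omega v$. For $x\notin E_j$,
$$0=\mathcal Lv(x)\ge(\inf w)\,\mu_1(E_j)\,(M-M_j)-R\big(M-v(x)\big).$$
If $M>M_j$, letting $v(x)\to M$ gives a contradiction. The same argument applies to $-v$. Thus $O_l=O_j$ for all $l\ge j$.

Now let $x\in E_i$. The difference $w(x)\wedge w(y)-u_i\wedge w(y)$ is nonnegative, vanishes for $y\notin E_i$, and has $\mu_1$-integral at most $1$. Hence
$$\mathcal Lv(x)\ge2^{-i}\int a(x,y)\big(v(x)-v(y)\big)\,\nu_i(dy)-R\big(M_i-v(x)\big).$$
Use $1\le a\le R$ and let $v(x)\to M_i$. This gives
$$\int(M_i-v)_+\,d\nu_i-R\int(v-M_i)_+\,d\nu_i\le2^{i-j}.$$
Add the corresponding inequality for $-v$. Since $(M_i-v)_++(v-m_i)_+\ge O_i$, we get
$$O_i\le2^{i-j+1}+R\int\operatorname{dist}\big(v,[m_i,M_i]\big)\,d\nu_i.$$
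On $E_l$ with $l\ge i$, the distance is at most $O_l-O_i$. By (A.1),
$$O_i\le2^{i-j+1}+RQ_i,\qquad Q_i:=\sum_{l\ge i}2^{i-l}(O_{l+1}-O_l). \tag{A.4}$$
As $Q_j=0$, we have $O_j\le2$, which proves (A.3) for $i\ge j$.

For $i<j$, set $F_i=O_i+Q_i$. Then $F_{i+1}-F_i=Q_{i+1}/2$, and (A.4) gives $F_{i+1}\le2^{i-j+2}+(R+1)Q_{i+1}$. Combining these,
$$F_i\le\vartheta F_{i+1}+\epsilon\,2^{i-j+2}\le\vartheta F_{i+1}+2^{i-j}.$$
Since $F_j\le2$ and $\vartheta\ge3/4$, iteration yields
$$F_{j-n}\le\vartheta^n\Big(2+\sum_{l\ge1}(2\vartheta)^{-l}\Big)\le4\vartheta^n.$$
This proves (A.3).

**Step 3** — Summing the levels.

Let $\lambda=1+\epsilon/2\le9/8$ and $m=\inf_{E_1}r$, and put
$$\Gamma=\sup_{i\ge1}\lambda^{-i}\operatorname{osc}_{E_i}r<\infty.$$
Then $\sup_{E_j}r\le(m+\Gamma)\lambda^j$. The series $\sum_j\sigma_j$ converges uniformly, so $r$ differs by a constant from $\sum_j\mathcal L^{-1}\sigma_j$. By (A.2), (A.3) and $\lambda\vartheta\le1-\epsilon/2$,
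$$\operatorname{osc}_{E_i}r\le4\delta(m+\Gamma)\sum_{j\ge1}\vartheta^{(j-i)_+}\lambda^j\le\frac{16\delta}\epsilon(m+\Gamma)\lambda^i.$$
Hence $\Gamma\le64R\delta(m+\Gamma)$. Since $128R\delta\le1$, it follows that $\Gamma\le128R\delta m$.

Let $i(x)$ be the least $i\ge1$ with $x\in E_i$. We have shown that
$$|r(x)/m-1|\le128R\delta\,\lambda^{i(x)}. \tag{A.5}$$
By (A.1),
$$\int\lambda^{i(x)}\,\mu(dx)\le\lambda+(\lambda-1)\sum_{i\ge1}(\lambda/2)^i\le\frac97.$$
Using $\int r\,d\mu=1$, we conclude that
$$\|\tilde\mu-\mu\|_{TV}=\frac12\int|r-1|\,d\mu\le\int|r/m-1|\,d\mu\le165R\delta.$$
Moreover, $m\le2$ because $\mu(E_1)\ge1/2$. As $\lambda^2<2$, (A.1) and (A.5) also bound $\int r^2d\mu$ by an absolute constant.

**Step 4** — General $w$.

For large $n$, apply the preceding steps on $\Omega^n=\{1/n\le w\le n\}$, with target $\mu(\cdot\mid\Omega^n)$, rejecting proposals outside $\Omega^n$. The resulting invariant measures $\tilde\mu^n$ have densities bounded in $L^2(\mu)$. A subsequence converges weakly in $L^2(\mu)$ to the density of a probability measure $\tilde\mu$, and $\|\tilde\mu-\mu\|_{TV}\le165R\delta$.

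For bounded measurable $g$, the invariance of $\tilde\mu^n$ reads
$$\int\tilde\mu^n(dx)\int_{\Omega^n}k(x,y)\Big(1\wedge\frac{w(y)}{w(x)}\Big)\big(g(y)-g(x)\big)\,\mu_1(dy)=0.$$
The inner integral converges uniformly in $x$ to the integral over $\Omega$. So $\tilde\mu$ is invariant for the original chain. That chain is $\mu_1$-irreducible, and hence has at most one invariant probability measure [12, 19]. ∎
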